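\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Signaling Cost of Prediction Diversity:\\ Proactive Scheduling with $\log\log C$ Bits per Slot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of capacity $C$ that predicts Poisson traffic of rate $C^{\gamma}$, $\gamma<1$, a fixed number $T$ of slots in advance has diversity gain $(1+T)(1-\gamma)$, provided that it can instruct every device individually. We determine how far this instruction can be cut down. In our model the base station broadcasts one fixed-length message per slot, each device decides for itself when to access the channel, and an overloaded slot serves nobody. We prove that the full gain is attainable if and only if the message length exceeds $\log_2\log C$ bits by an amount tending to infinity. With $\beta\log_2\log C$ bits, $1/\beta$ not an integer, exactly $\min\{T,\lfloor 1/\beta\rfloor\}$ slots of lookahead are lost. To come within a small $\delta$ of the full gain as $C\to\infty$, it suffices to send $\log_2\log C+\frac12\log_2(1/\delta)+O(1)$ bits, and no protocol can save more than $\log_2\log(1/\delta)+O(1)$ of them. Independent random codewords cannot reach the coefficient $\frac12$, since they require a coefficient of at least $1$. Our protocol uses {\bf nested} codewords, and our converse rests on a plank theorem for relative entropy.
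\end{abstract}

\section{A Hidden Cost of Proactive Scheduling}
\label{sec:Intro}

El Gamal, Tadrous and Eryilmaz~\cite{ETE} showed that a network which learns of each request $T$ slots before it is due can multiply its outage exponent by $1+T$. With capacity $C$ and arrival rate $C^{\gamma}$, the outage probability falls from about $C^{-(1-\gamma)C}$ to about $C^{-(1+T)(1-\gamma)C}$. The scheduler in~\cite{ETE}, and in the journal version~\cite{TEE}, selects requests one by one. Each device must then be told when its turn has come, and neither paper charges for this. We ask how far the result can be strengthened by limiting what the network may say. Four observations shape the question.

\begin{itemize}
\item Randomization is a poor substitute for coordination here. The event that all devices in a burst make the same random choice has probability $e^{-O(C)}$. This is enormous compared with the outage probabilities above, so a protocol has to survive such coincidences.

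\item On the other hand, a short {\bf common} message can schedule many users. Kang and Yu~\cite{KY} studied the feedback needed to place a set of active users into slots with zero error. For a fixed number of active users, the optimal fixed length grows doubly logarithmically in the population, as in perfect hashing~\cite{FK}. They left the case of a small collision probability for future study. Song, Attiah and Yu~\cite{SAY} treated variable-length messages for general exchangeable instructions. Both works consider a single batch of users, and their random codes consist of independently drawn codewords.

\item Only {\bf one} of the available schedules needs to balance the load. This separates the problem from randomness extraction, where most seeds must be good and a random construction has optimal seed length up to an additive constant~\cite{RT}. It also leaves room for the sliding cut used in Knuth's balanced codes~\cite{Knuth,ABCO} and in Coppersmith's splitting systems~\cite{Stinson}. That literature asks for an exact split of every input; see~\cite{CMM} for recent lower bounds. We need an approximate split with a prescribed failure exponent.

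\item A predicted request hears up to $T+1$ messages before its deadline, and each message is heard by $T+1$ generations of requests. Lookahead can therefore be spent on listening, if one message can be made useful to all generations at once.
\end{itemize}

Our objective is to find the tradeoff between the diversity gain and the number $M$ of messages available in each slot. We keep the basic setting of~\cite{ETE}: perfect prediction, fixed $T\geq1$, Poisson arrivals with fixed $\gamma<1$, and $C\to\infty$. We add the rule that an overloaded slot serves nobody. The main result is that, for small $\delta$, the least $M$ that supports the diversity gain $(1+T-\delta)(1-\gamma)$ asymptotically satisfies
\begin{equation}
\label{eq:main}
\frac{c_T}{\sqrt{\delta}\,\log(1/\delta)}\;\leq\;\frac{M}{(1-\gamma)\log C}\;\leq\;\frac{c'_T}{\sqrt{\delta}},
\end{equation}
where the positive constants depend only on $T$. For independent codewords, the middle term must be at least of order $1/\delta$.

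Section~\ref{sec:Model} gives the model. Section~\ref{sec:Stair} shows that the diversity gain climbs a staircase as the message length grows to $\log_2\log C$ bits. Section~\ref{sec:Sqrt} examines the top step, where it proves the bound for independent codewords and both sides of~\eqref{eq:main}. Section~\ref{sec:Conc} lists what remains open.

\section{System Model}
\label{sec:Model}

Fix an integer $T\geq1$ and $0\leq\gamma<1$. The capacity $C$ is an integer. Logarithms are natural unless a base is shown, $[M]=\{1,\dots,M\}$, and
\begin{equation*}
L\triangleq T+1,\quad \lambda\triangleq C^{\gamma},\quad \ell\triangleq\log\frac{C}{\lambda}=(1-\gamma)\log C .
\end{equation*}
At the start of slot $n\geq1$, a {\em batch} of $Q(n)$ predicted requests is submitted. The $Q(n)$ are independent and Poisson with mean $\lambda$. A request of batch $n$ needs one unit of resource in one of the slots $n,\dots,n+T$, after which it expires. Batches with index $n\leq0$ are empty.

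Each request belongs to a separate device and carries a {\em tag}. Tags are drawn independently from a distribution $\mu$ chosen by the designer. A tag may be an identifier or a random string of any length shared with the base station in advance.

In slot $n$, the base station knows the whole past and the tags of batch $n$. It broadcasts a message $m(n)\in[M]$, which takes $\log_2M$ bits. Each pending request then decides whether to {\em access} the slot. Let $Y(n)$ be the number that do. If $Y(n)\leq C$, all of them are served. Otherwise the slot is {\em overloaded}, none is served, and they may try again. The decision of a request may depend on $n$, on its own batch index and tag, on $m(1),\dots,m(n)$, on $Y(1),\dots,Y(n-1)$, and on common randomness independent of the traffic. A {\em protocol} specifies $M$, $\mu$ and these rules for every $C$.

Let $P_n$ be the probability that some request of batch $n$ is never served, and let $P(\text{outage})$ be the upper limit of the time averages of $P_n$. All our bounds hold uniformly in $n$. Following~\cite{ETE}, the {\bf diversity gain} is
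\begin{equation*}
d\triangleq\liminf_{C\to\infty}\frac{-\log P(\text{outage})}{C\log C}.
\end{equation*}

With no bound on the message, the base station can name the requests to be served, and we recover the model of~\cite{ETE}. The protocols we construct are {\em single access}: each request accesses once and ignores the loads $Y(\cdot)$. Our theorems and proofs also hold if an overloaded slot serves $C$ requests and the others are lost. Some penalty for overload is essential, however. If an overloaded slot serves $C$ requests, acknowledges each of them, and lets the others retry, then persistent access attains the full gain with no message at all. In that case the acknowledgments are the individual grants whose cost we wish to study.

We use two standard estimates. If $Q'$ is Poisson with mean $j\lambda$, then $\E e^{\ell Q'}\leq e^{jC}$, and hence
\begin{equation}
\label{eq:PoisUp}
\Pr(Q'\geq xC)\leq e^{-x\ell C+jC}.
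\end{equation}
For fixed $x>0$ and an integer $q=xC+O(1)$,
\begin{equation}
\label{eq:PoisLow}
\Pr(Q(n)=q)\geq e^{-\lambda}(\lambda/q)^q=e^{-x\ell C-O(C)}.
\end{equation}
A batch of $LC+1$ requests cannot be served, so \eqref{eq:PoisLow} gives the ceiling $d\leq L(1-\gamma)$ of~\cite{ETE}. We also use Hoeffding's inequality~\cite{Hoeffding}: a binomial variable with $q$ trials exceeds its mean by $t\geq0$ or more with probability at most $e^{-2t^2/q}$, and the same bound holds for the lower tail.

\section{Prediction Diversity with Limited Signaling}
\label{sec:Stair}

A request that has heard $k$ messages has received one of $M^k$ possible instructions. The next result shows that it cannot be usefully scheduled while this number is small compared with $\log C$, and that nothing further is lost once it is large.

\begin{theorem}
\label{th:stair}
Let $M=M(C)$ and let $k$ be a fixed integer.

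(a) If $1\leq k\leq T$ and $M^k=o(\log C)$, then every protocol has $d\leq(L-k)(1-\gamma)$.

(b) If $0\leq k\leq T$ and $M^{k+1}/\log C\to\infty$, then some single access protocol has $d\geq(L-k)(1-\gamma)$.

Consequently, if $\log_2M=(\beta+o(1))\log_2\log C$, where $\beta>0$ and $1/\beta$ is not an integer, the optimal diversity gain is
$$\max\{1,\;1+T-\lfloor1/\beta\rfloor\}\,(1-\gamma).$$
\end{theorem}

\begin{pf}
(a) Fix $n$ and put $q=(L-k)C+1>C$. Consider the event that $Q(n)=q$ and that all other batches with indices from $n-T$ to $n+T$ are empty. By \eqref{eq:PoisLow}, its probability is at least $e^{-(L-k)\ell C-O(C)}$.

Condition on this event, on the common randomness, and on everything before slot $n$. The tags of batch $n$ are still independent with law $\mu$. Define the {\em signature} of a tag as the list of its decisions in the slots $n+j$, $0\leq j<k$, for all values of $m(n),\dots,m(n+j)$ and all values of $Y(n),\dots,Y(n+j-1)$ in $\{0,q\}$. The list has at most $k(2M)^k$ binary entries, so some signature has probability at least $2^{-k(2M)^k}$. All $q$ requests have that signature with probability at least
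$$2^{-qk(2M)^k}=e^{-o(C\log C)}.$$
When they do, induction on $j$ shows that $Y(n+j)\in\{0,q\}$ for $0\leq j<k$, whatever is broadcast. No request is served in these $k$ slots, and the other $L-k$ slots serve fewer than $q$. Thus $P_n\geq e^{-(L-k+o(1))\ell C}$.

(b) Let a tag consist of independent variables $h(w)$, one for each word $w\in[M]^{k+1}$, uniform on $\{k,\dots,T\}$. A request of batch $n$ accesses slot $n+h(m(n),\dots,m(n+k))$.

Choose $\eta=\eta(C)\to0$ so slowly that $\eta^2C\to\infty$ and $\eta^2M^{k+1}/\log C\to\infty$. Call $w$ {\em bad} for batch $n$ if more than $Q(n)/(L-k)+\eta C$ of its requests share one value of $h(w)$. Given any value $Q(n)\leq LC$, the words are bad independently, each with probability at most
\begin{equation}
\label{eq:rho}
\rho\triangleq Le^{-2\eta^2C/L}.
\end{equation}
Call the batch {\em regular} if $Q(n)\leq LC$ and the fraction of bad words is less than $\alpha\triangleq(k+2)^{-(k+1)}$. For large $C$, a union bound over sets of words shows that a batch is irregular with probability at most
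\begin{equation}
\label{eq:irr}
\Pr(Q(n)>LC)+(2\rho^{\alpha})^{M^{k+1}}\leq e^{-L\ell C+O(C)}.
\end{equation}

The base station can give every regular batch a good word, although the words overlap. It uses the method of conditional expectations~\cite{ES}. In slot $n$, for each regular batch $i\geq1$ with $n-k\leq i\leq n$, let $f_i$ be the fraction of bad words among those that begin with $m(i),\dots,m(n-1)$. Let $f_i(x)$ be that fraction after a symbol $x$ is appended. Since $f_i$ is the average of the $f_i(x)$, at most $M/(k+2)$ symbols have $f_i(x)>(k+2)f_i$. There are at most $k+1$ batches to consider, so some $x$ has $f_i(x)\leq(k+2)f_i$ for all of them. Broadcast this $x$. After $k+1$ steps the fraction for a regular batch is less than $1$. It then refers to a single word, which must be good.

If batches $n-T,\dots,n-k$ are regular, then
$$Y(n)\leq\frac{1}{L-k}\sum_{i=n-T}^{n-k}Q(i)+L\eta C.$$
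By \eqref{eq:PoisUp} and \eqref{eq:irr}, $\Pr(Y(n)>C)\leq e^{-(L-k-o(1))\ell C}$. A batch suffers an outage only if one of its $L$ slots is overloaded, which proves (b).

For the last claim, let $k=\lfloor1/\beta\rfloor$, so that $k\beta<1<(k+1)\beta$. If $k\leq T$, combine (b) with (a), or with the ceiling $L(1-\gamma)$ when $k=0$. If $k>T$, apply (a) with $T$ in place of $k$, and note that immediate access attains $1-\gamma$.
\end{pf}

In particular, a control channel with a bounded number of bits yields no gain in diversity over the non-predictive network. At the other end, giving up one slot of lookahead roughly halves the number of bits.

\section{Approaching Full Diversity: The Square Root Phenomenon}
\label{sec:Sqrt}

We now fix a small $\delta>0$ and ask for $d\geq(L-\delta)(1-\gamma)$. Bursts of nearly $LC$ requests must then be carried, and almost exactly a fraction $1/L$ of such a burst has to access its first slot. We treat independent codewords as a benchmark, then improve on them, and finally bound all protocols.

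\subsection{Independent Codewords}

Condition on the common randomness and on everything before slot $n$. Let $A_j$ be the set of tags with which a request of batch $n$ accesses slot $n$ when $m(n)=j$. We call $A_1,\dots,A_M$ an {\em access family} of the protocol. Both lower bounds of this section use the following reduction, in which $D(\cdot\|\cdot)$ is relative entropy.

\begin{lemma}
\label{lem:red}
Fix $0<\delta<\epsilon<1$ and $\kappa>0$. Suppose that for every access family of a protocol there is a distribution $\nu$ on tags with $D(\nu\|\mu)\leq\kappa M$ and
\begin{equation}
\label{eq:avoid}
|\nu(A_j)-1/L|\geq2\epsilon/L\quad\text{for all }j\in[M].
\end{equation}
If the protocol has $d\geq(L-\delta)(1-\gamma)$, then
$$\liminf_{C\to\infty}\frac{M}{\ell}\geq\frac{\epsilon-\delta}{2L\kappa}.$$
\end{lemma}

\begin{pf}
We may assume that the lower limit is a finite number $a$, and pass to a sequence of capacities along which $M/\ell\to a$. Let $q=\lceil(L-\epsilon)C\rceil$, so that $TC<q\leq LC$. Suppose $Q(n)=q$, and let $K_j$ count the tags of the batch that lie in $A_j$.

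If message $j$ is sent and $K_j>C$ or $K_j<q-TC$, the batch suffers an outage: in either case more than $TC$ of its requests are unserved after slot $n$. Avoiding an outage thus requires some $j$ with
$$\frac{1-\epsilon}{L}\leq1-\frac{TC}{q}\leq\frac{K_j}{q}\leq\frac{C}{q}\leq\frac{1+\epsilon}{L}.$$
Let $\mathcal B$ be the event that $|K_j/q-1/L|>\epsilon/L$ for all $j$. It forces an outage. By \eqref{eq:avoid} and Hoeffding's inequality,
$$\nu^q(\mathcal B)\geq1-2Me^{-2q\epsilon^2/L^2}\geq1/2$$
for large $C$, because $M=O(\log C)$. The data processing inequality gives
$$qD(\nu\|\mu)\geq\nu^q(\mathcal B)\log\frac{1}{\mu^q(\mathcal B)}-\log2,$$
so $\mu^q(\mathcal B)\geq\frac14e^{-2LC\kappa M}$. This holds for every past. Together with \eqref{eq:PoisLow}, it yields
$$-\log P_n\leq(L-\epsilon+2L\kappa a+o(1))\,\ell C.$$
Hence $L-\delta\leq L-\epsilon+2L\kappa a$.
\end{pf}

Say that a protocol has {\em independent codewords} if the events of each access family are independent under $\mu$. Their probabilities may be arbitrary. This covers the random partitions of~\cite{KY} and the mixture ensembles of~\cite{SAY}, when a user's codebook entries are regarded as its tag and the mixing parameters as common randomness. It also covers the protocol of Theorem~\ref{th:stair}(b) with $k=0$.

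\begin{theorem}
\label{th:indep}
Let $0<\delta\leq1/8$. A protocol with independent codewords and $d\geq(L-\delta)(1-\gamma)$ has
$$\liminf_{C\to\infty}\frac{M}{\ell}\geq\frac{1}{256\,\delta}.$$
\end{theorem}

\begin{pf}
Let $\epsilon=2\delta\leq1/4$. Whenever $\mu(A_j)$ lies strictly between $(1-2\epsilon)/L$ and $(1+2\epsilon)/L$, reweight $A_j$ and its complement so as to move its probability to the nearer of these two values. By independence, the product of these reweightings is a distribution $\nu$ that satisfies \eqref{eq:avoid}, and the relative entropies add. Each modified event has $1/(2L)\leq\mu(A_j)\leq3/4$. Bounding relative entropy by the $\chi^2$ divergence, its contribution is at most
$$\frac{(2\epsilon/L)^2}{\mu(A_j)(1-\mu(A_j))}\leq\frac{128\,\delta^2}{L}.$$
Apply Lemma~\ref{lem:red} with $\kappa=128\delta^2/L$.
\end{pf}

\subsection{Nested Codewords}

To do better, we give each request a uniform random number and let the message name a threshold. As in~\cite{Knuth}, the load crosses its target as the threshold moves. We space the thresholds unevenly, so that $O(r)$ of them give a relative error of order $r^{-2}$, with an excess whose tail is exponential.

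For an integer $r\geq2$, let
$$X=\{i/r^2:\ |i|\leq r\}\cup\{\pm1/i:\ 1\leq i<r\},$$
where $i$ ranges over integers. Let $\Theta$ consist of the points $1/L+x$, $x\in X$, each replaced by the nearest point of $[0,1]$. Then $|\Theta|\leq4r$, and $\Theta$ contains $0$, $1/L$ and $1$. If $u<v$ are consecutive in $\Theta$ and $\Delta$ is the distance from $1/L$ to $[u,v]$, then
\begin{equation}
\label{eq:gap}
v-u\leq r^{-2}+2\Delta^2,
\end{equation}
because $1/i-1/(i+1)\leq2/(i+1)^2$.

\begin{lemma}
\label{lem:ladder}
Take $q$ independent uniform points in $(0,1)$. Let $K(\theta)$ count those not exceeding $\theta$, and let $Z=\min_{\theta\in\Theta}|K(\theta)-q/L|$. Then, for all $t>0$,
$$\Pr(Z\geq2q/r^2+t)\leq4r\,e^{-t/3}.$$
\end{lemma}

\begin{pf}
The case $q=0$ is trivial. Otherwise there are consecutive $u<v$ in $\Theta$ with $K(u)\leq q/L<K(v)$, and then $Z\leq K(v)-K(u)$.

Fix a consecutive pair. Either $u=1/L+\Delta$ or $v=1/L-\Delta$, so Hoeffding's inequality gives
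$$\Pr(K(u)\leq q/L<K(v))\leq e^{-2q\Delta^2}.$$
Also $\E e^{K(v)-K(u)}\leq e^{2q(v-u)}$, so \eqref{eq:gap} gives
$$\Pr(K(v)-K(u)\geq2q/r^2+t)\leq e^{4q\Delta^2-t}.$$
The probability that both events occur is at most the smaller bound, and hence at most
$$\big(e^{-2q\Delta^2}\big)^{2/3}\big(e^{4q\Delta^2-t}\big)^{1/3}=e^{-t/3}.$$
Sum over the fewer than $4r$ consecutive pairs.
\end{pf}

The protocol uses $G=O(\log C)$ independent copies of this construction, which makes an error in the split less likely than an equal excess in the arrivals. The requests that are deferred can be steered without further bits, since the indices of the copies used in two successive slots already form a long enough hash seed.

\medskip
\noindent{\bf Nested Policy:} A tag consists of independent variables $U(g)$, uniform on $(0,1)$, and $h(g,g')$, uniform on $[T]$, for $g,g'\in[G]$. The message of slot $n$ is a pair $(g_n,\theta_n)\in[G]\times\Theta$. A request of batch $n$ accesses slot $n$ if $U(g_n)\leq\theta_n$. Otherwise it accesses slot $n+h(g_n,g_{n+1})$.
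\medskip

\begin{theorem}
\label{th:ach}
Let $0<\delta\leq1$. The parameters and messages of the Nested Policy can be chosen so that $d\geq(L-\delta)(1-\gamma)$ and, for all large $C$,
$$M\leq215\,L^2\,\ell/\sqrt{\delta}.$$
\end{theorem}

\begin{pf}
Put $r=\lceil L\sqrt{3/\delta}\,\rceil$, $\eta=r^{-2}$ and $G=4\lceil6L\ell\rceil$. Then $M\leq4rG=(96Lr+o(1))\ell$ and $r\leq(\sqrt3+\frac12)L/\sqrt\delta$, which gives the bound on $M$.

{\em Statistics of a batch.} Consider a batch of $Q$ requests. For each $g$, apply Lemma~\ref{lem:ladder} to their numbers $U(g)$. Let $Z(g)$ be the resulting error and $\theta(g)$ the smallest threshold attaining it. Let $Z^*$ be the $(G/4)$th largest of the $Z(g)$, and put $W=\max\{Z^*-2\eta Q,0\}$. Given $Q$, the $Z(g)$ are independent, so for $t>0$
$$\Pr(W\geq t\mid Q)\leq Be^{-Gt/12},\qquad B\triangleq2^G(4r)^{G/4}.$$
Let $s=\ell/(1/L+2\eta)$. Since $s\leq L\ell\leq G/24$, integrating the tail gives
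\begin{equation}
\label{eq:mgf}
\E[e^{sW}\mid Q]\leq1+\frac{Bs}{G/12-s}\leq1+B=e^{O(\log C)}.
\end{equation}

Let $R(g)$ be the number of requests with $U(g)>\theta(g)$. Call $(g,g')$ {\em bad} if more than $R(g)/T+\eta C$ of these requests share one value of $h(g,g')$. Given $Q\leq LC$ and all the numbers $U(\cdot)$, the pairs are bad independently, each with probability at most $\rho=Le^{-2\eta^2C/L}$, as in \eqref{eq:rho}. Call the batch {\em regular} if $Q\leq LC$ and at most $G^2/16$ pairs are bad. Since $G^2/\log C\to\infty$, a batch is irregular with probability at most
\begin{equation}
\label{eq:irr2}
\Pr(Q>LC)+(2\rho^{1/16})^{G^2}\leq e^{-L\ell C+O(C)}.
\end{equation}

{\em Choice of the message.} In slot $n$, the base station picks $g_n$ subject to three conditions.
\begin{enumerate}
\item For batch $n$, $Z(g_n)\leq Z^*$.
\item If batch $n$ is regular, at most $G/4$ of the pairs $(g_n,g')$ are bad for it.
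\item If $n\geq2$ and batch $n-1$ is regular, $(g_{n-1},g_n)$ is not bad for batch $n-1$.
\end{enumerate}
Each condition excludes at most $G/4$ indices. For the first two this follows from the definitions. For the third it follows from the second condition in slot $n-1$. Hence a choice exists. The threshold sent is $\theta_n=\theta(g_n)$, computed from batch $n$.

{\em Load.} A regular batch places at most $Q/L+Z^*$ requests in its first slot and defers at most $TQ/L+Z^*$. So it places at most
$$Q/L+Z^*+\eta C\leq(1/L+2\eta)Q+W+\eta C$$
requests in any one slot. If batches $n-T,\dots,n$ are regular and slot $n$ is overloaded, then
$$\sum_{i=n-T}^{n}\big[(1/L+2\eta)Q(i)+W(i)\big]>(1-L\eta)C.$$
Each summand is a function of its own batch, so the summands are independent. By \eqref{eq:mgf}, each has exponential moment at $s$ at most $(1+B)\E e^{\ell Q}\leq(1+B)e^{C}$. The displayed event therefore has probability at most $e^{-s(1-L\eta)C+O(C)}$. Finally,
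$$s(1-L\eta)=L\ell\,\frac{1-L\eta}{1+2L\eta}\geq(L-3L^2\eta)\ell\geq(L-\delta)\ell.$$
With \eqref{eq:irr2} and a union bound over the $L$ slots of a batch, we obtain $P_n\leq e^{-(L-\delta)\ell C+O(C)}$.
\end{pf}

\subsection{Arbitrary Codewords}

Could a more elaborate dependence among the codewords save another power of $\delta$? By Lemma~\ref{lem:red}, this is a covering question. The distributions $\nu$ with $\nu(A_j)$ close to $1/L$ form a thin slab, or {\em plank}, and we need a point near $\mu$ that lies outside all $M$ planks.

The tool is the next lemma. As in Bang's solution of the Euclidean plank problem~\cite{Bang}, the point is found as an extremum of an auxiliary function. The perturbation used to test the extremum is the linear reweighting familiar from stochastic localization~\cite{Eldan}. No assumption is made on the joint law of the variables.

\begin{lemma}
\label{lem:plank}
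Let $S_1,\dots,S_M$ be random variables on a finite probability space with law $P$, and suppose that $|S_j|\geq1$ everywhere for all $j$. Then there is a distribution $\pi$ with $|\E_\pi S_j|\geq1/2$ for all $j$ and
$$D(\pi\|P)\leq256\sum_{j=1}^M\E_P\frac{1}{|S_j|}.$$
\end{lemma}

\begin{pf}
Delete the points of probability zero. Let $\psi(x)=\sqrt{1+x^2}-1$. It is convex, and $0\leq\psi(x)\leq|x|$. Hence
$$\phi_j(\pi)\triangleq\E_\pi|S_j|-\psi(\E_\pi S_j)$$
is concave in $\pi$ and lies between $0$ and $\E_\pi|S_j|$. Define
$$V_j(\pi)\triangleq\sum_{i=0}^{\infty}\min\big\{2^{-i}\pi(|S_j|\leq2^i),\ 4^{-i}\phi_j(\pi)\big\}.$$
Every term is nonnegative, continuous and concave, and the series converges uniformly. Using the first entry of each minimum,
$$V_j(P)\leq\E_P\sum_{i:\,2^i\geq|S_j|}2^{-i}\leq2\,\E_P\frac1{|S_j|}.$$
Let $\pi$ minimize the continuous function
$$\Phi(\pi)\triangleq D(\pi\|P)+128\sum_{j=1}^MV_j(\pi)$$
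over all distributions. Then $D(\pi\|P)\leq\Phi(\pi)\leq\Phi(P)$, which is the required entropy bound.

Suppose that $x\triangleq\E_\pi S_j$ has $|x|<1/2$ for some $j$. Let $a=\E_\pi|S_j|\geq1$, and let $\sigma^2$ be the variance of $S_j$ under $\pi$. Then $\sigma^2\geq a^2-1/4\geq3a^2/4$. Choose $i$ with $4a\leq2^i<8a$. By Markov's inequality,
$$2^{-i}\pi(|S_j|\leq2^i)\geq\tfrac34\,2^{-i},$$
whereas $4^{-i}\phi_j(\pi)\leq4^{-i}a\leq\frac14\,2^{-i}$. So the $i$th term of $V_j$ equals $4^{-i}\phi_j$ in a neighborhood of $\pi$.

Put $y=(S_j-x)/\sigma$ and $\pi_t=(1+ty)\pi$, which is a distribution for small $|t|$. We compute the second difference $\Phi(\pi_t)+\Phi(\pi_{-t})-2\Phi(\pi)$ term by term. The relative entropy contributes
\begin{multline*}
\E_\pi\big[(1+ty)\log(1+ty)+(1-ty)\log(1-ty)\big]\\=t^2+o(t^2).
\end{multline*}
Since $\E_{\pi_t}S_j=x+t\sigma$ and $\E_{\pi_t}|S_j|$ is affine in $t$, the $i$th term of $V_j$ contributes
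$$-128\cdot4^{-i}\sigma^2\psi''(x)\,t^2+o(t^2).$$
Here $4^{-i}\sigma^2>3/256$ and $\psi''(x)=(1+x^2)^{-3/2}>0.7$, so the coefficient of $t^2$ is less than $-1.05$. Every other term is concave and contributes at most $0$. The second difference is thus negative for small $t\neq0$, contradicting the minimality of $\pi$.
\end{pf}

We apply the lemma to a group of $N$ tags, with $N$ not divisible by $L$. Such a group can never be split in the exact proportion $1/L$, and its imbalance is usually of order at least $\sqrt N$. The first fact supplies the hypothesis of the lemma and the second makes its bound small.

\begin{theorem}
\label{th:conv}
Let $0<\delta\leq1/(16L)$. Every protocol with $d\geq(L-\delta)(1-\gamma)$ has
$$\liminf_{C\to\infty}\frac{M}{\ell}\geq\frac{10^{-5}}{L^{3/2}\sqrt{\delta}\,\log(1/\delta)}.$$
\end{theorem}

\begin{pf}
The interval $[1/(16\delta),1/(8\delta)]$ has length at least $L$, so it contains an integer $N\equiv1\pmod L$. Since $N\geq L$, we have $N\geq L+1\geq3$. Put $\epsilon=1/(4N)$, so that $\epsilon-\delta\geq1/(8N)$.

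Fix an access family $A_1,\dots,A_M$. Only the cell of a tag in the partition generated by these sets matters, so we may treat the tag space as finite. Under $P=\mu^N$, let $K_j$ be the number of the $N$ coordinates that lie in $A_j$, and set
$$S_j=LK_j-N.$$
This is an integer congruent to $-1$ modulo $L$, so $|S_j|\geq1$.

We first bound $\E_P|S_j|^{-1}$, whatever the value of $\mu(A_j)$. For $0<i<N$, the probability $P(K_j=i)$ is largest when $\mu(A_j)=i/N$. Stirling's formula then gives
$$P(K_j=i)\leq\sqrt{\frac{N}{2\pi\,i(N-i)}}.$$
If $|Li-N|\leq N/2$, then $N/(2L)\leq i\leq3N/4$, and this bound is at most $1.2\sqrt{L/N}$. Distinct values of $i$ give distinct nonzero integer values of $S_j$. Therefore
\begin{align*}
\E_P\frac1{|S_j|}&\leq1.2\sqrt{L/N}\cdot2(1+\log N)+\frac2N\\
&\leq6\sqrt{L/N}\,\log N,
\end{align*}
where the last step uses $N\geq3$ and $L\geq2$.

Let $\pi^*$ be the distribution given by Lemma~\ref{lem:plank}, let $\pi^*_1,\dots,\pi^*_N$ be its marginals, and let $\nu$ be their average. Then $\E_{\pi^*}S_j=N(L\nu(A_j)-1)$, so
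$$|\nu(A_j)-1/L|\geq\frac{1}{2LN}=\frac{2\epsilon}{L}\quad\text{for all }j.$$
Relative entropy is convex, and it is superadditive when the reference measure is a product. Hence
$$D(\nu\|\mu)\leq\frac1N\sum_{i=1}^ND(\pi^*_i\|\mu)\leq\frac{D(\pi^*\|\mu^N)}{N}\leq\kappa M,$$
with $\kappa=1536\sqrt L\,N^{-3/2}\log N$. Lemma~\ref{lem:red} now gives
$$\liminf_{C\to\infty}\frac M\ell\geq\frac{1}{16NL\kappa}=\frac{\sqrt N}{24576\,L^{3/2}\log N}.$$
To finish, use $\sqrt N\geq1/(4\sqrt\delta)$ and $\log N\leq\log(1/\delta)$.
\end{pf}

Theorems~\ref{th:ach} and~\ref{th:conv} establish \eqref{eq:main}. Two consequences follow.

\begin{enumerate}
\item For fixed $T$ and $\gamma$, small $\delta$, and $C\to\infty$, the gain $(1+T-\delta)(1-\gamma)$ is attainable with
$$\log_2\log C+\tfrac12\log_2(1/\delta)+O(1)$$
bits per slot, where the $O(1)$ term is bounded independently of $\delta$ and $C$. No protocol can save more than $\log_2\log(1/\delta)+O(1)$ of these bits, even with retries and knowledge of all past loads.

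\item The gain $(1+T)(1-\gamma)$ of~\cite{ETE} is attainable {\bf if and only if} $M/\log C\to\infty$. Sufficiency is Theorem~\ref{th:stair}(b) with $k=0$. Necessity follows by letting $\delta\to0$ in Theorem~\ref{th:conv}.
\end{enumerate}

\section{Conclusions}
\label{sec:Conc}

The prediction diversity theorem of~\cite{ETE} remains true when individual grants are replaced by a single broadcast of slightly more than $\log_2\log C$ bits per slot. When overloaded slots serve nobody, it cannot be strengthened beyond that point. Shorter messages forfeit the lookahead one slot at a time. Near full diversity, the number of messages needed for a loss $\delta$ scales as $\delta^{-1/2}$, up to a logarithmic factor, while independent codewords need at least order $\delta^{-1}$.

Several questions remain. We have not closed the factor $\log(1/\delta)$ in \eqref{eq:main}, nor optimized the constants or their dependence on $T$. At the lower transitions $M^k\asymp\log C$, $2\leq k\leq T$, Theorem~\ref{th:stair} only places the optimal gain between the two adjacent steps. Our results are also asymptotic in $C$ and concern the polynomial scaling. The exact tradeoff between signaling and outage exponent under the linear scaling of~\cite{TEE}, and the effect of prediction errors on the signaling cost, are not addressed here.

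\end{document}
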